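# Singular distribution of the Tukey depth for typical densities, with an application to a multivariate trimmed mean

Claude

*Autonomous unpublished manuscript*

On the line, the Tukey depth of an observation drawn from a density is uniformly distributed. We ask whether, in higher dimensions, it at least has a density. It does if the sampling density is continuous. However, in every dimension $d\ge2$ and for a dense $G_\delta$ set of densities in the $L^1$ metric, its distribution is singular continuous and the depth function has zero gradient almost everywhere. The proof forces the minimal hyperplanes into a configuration of Nikodym type. For these densities and almost every trimming level, the depth-trimmed mean is asymptotically normal with no Winsorization term in its covariance.

*Keywords:* Baire category; minimal half-space; Nikodym set; singular distribution; trimmed mean; Tukey depth

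## 1. Introduction

Given a probability distribution $F$ on $\mathbb R^d$, the *Tukey depth* of a point $x$ (Tukey 1975) is

$$D(x):=\inf_{|u|=1}FH[x,u],\qquad H[x,u]:=\{z:u\cdot z\ge u\cdot x\}.$$

If $X$ has distribution $F$, then $D(X)$ serves as a multivariate probability integral transform. For $d=1$ and continuous $F$ it is uniform on $[0,1/2]$. For $d\ge2$ its law depends on $F$, and we ask how much regularity remains: *if $X$ has a density, must $D(X)$ have one?*

The question is suggested by Massé (2004), who described the empirical depth process through the minimal half-spaces and deduced a central limit theorem for means weighted by a smooth function of the depth. His limiting covariance involves the derivative of the weight. When the weight is an indicator, this term is formally proportional to the density of $D(X)$ at the trimming level.

Regularity of this kind is usually assumed. Liu and Singh (1993) need $D(X)$ to have a continuous distribution function, and Zuo and He (2006) need a Lipschitz one. Cholaquidis *et al.* (2025) require the depth to be smooth and non-degenerate near the trimming contour. Asymptotics for trimmed regions and means under regularity conditions are also given by Nolan (1992), Massé (2009) and Brunel (2019). The irregularities studied so far mainly concern the shape of individual contours; see Rousseeuw and Ruts (1999), Gijbels and Nagy (2016) and Nagy *et al.* (2019). We know of no earlier example in which $X$ has a density and $D(X)$ does not.

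We show that such examples exist and are typical in the sense of Baire category. They are related to the sets of Nikodym (1927), extended to hyperplanes by Falconer (1986): hyperplanes chosen through the points of a set of positive volume can lie almost entirely in a null set. In those constructions the hyperplanes are chosen freely. Here each one is the solution of a minimization problem, and the main task is to steer these solutions by moving very little mass.

Section 2 states the main theorem and Section 3 applies it to trimming. Section 4 collects the basic properties of the depth, including a positive answer for continuous densities. The remaining proofs occupy Section 5.

## 2. The distribution of the depth

Let $\mathcal D$ be the set of probability densities on $\mathbb R^d$, which is complete in the $L^1$ metric. A property is *typical* if it holds on a dense $G_\delta$ subset of $\mathcal D$. We write $F$ for the distribution with density $f$. Following Massé (2004), a unit vector $v$ is a *minimal direction* at $x$ if $D(x)=FH[x,v]$, and $V(x)$ is the set of these directions.

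**Theorem 2.1.** *Let $d\ge2$. For a typical $f\in\mathcal D$, the distribution of $D(X)$ has no atoms and is concentrated on a Lebesgue null set.*

**Corollary 2.2.** *Let $d\ge2$. A typical $f\in\mathcal D$ is positive almost everywhere, and yet $\nabla D(x)=0$ for almost every $x\in\mathbb R^d$. At such a point, for each $v\in V(x)$,*

$$F\{z:0\le v\cdot(z-x)\le t\}=o(t)\qquad(t\downarrow0).\tag{1}$$

**Remark 2.1.** For a fixed direction $v$ and a positive density, (1) fails at almost every $x$. The minimal hyperplanes of a typical density are therefore almost all exceptional for the differentiation of integrals.

**Remark 2.2.** By Proposition 4.1 below, the densities of Theorem 2.1 cannot be continuous. Our construction gives no control of $\sup f$, and we do not know whether a bounded example exists.

## 3. Application to a multivariate trimmed mean

Let $D_n$ be the depth with respect to the empirical distribution $\hat F_n$ of an independent sample $X_1,\dots,X_n$ from $F$. For $\alpha>0$, put $Q_\alpha:=\{D\ge\alpha\}$ and $Q_{n,\alpha}:=\{D_n\ge\alpha\}$. The trimmed mean $L_\alpha(\hat F_n)$ of Donoho and Gasko (1992) is the average of the observations in $Q_{n,\alpha}$. It estimates $L_\alpha(F):=\mathrm E(X\mid X\in Q_\alpha)$.

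**Theorem 3.1.** *Suppose that $F$ has a density and $D(X)$ has a singular distribution, as is typical for $d\ge2$.*

(i) *For almost every $\alpha>0$ with $F(Q_\alpha)>0$, we have $n^{1/2}F(Q_{n,\alpha}\Delta Q_\alpha)\to0$ in probability, and*

$$n^{1/2}[L_\alpha(\hat F_n)-L_\alpha(F)]\rightsquigarrow N\big(0,\operatorname{Cov}(X\mid X\in Q_\alpha)/F(Q_\alpha)\big).$$

(ii) *For almost every $\beta\in(0,1)$, the level $\alpha$ with $F(Q_\alpha)=\beta$ satisfies $n^{1/2}\,\mathrm E F(Q_{n,\alpha}\Delta Q_\alpha)\to\infty$.*

**Remark 3.1.** The covariance in (i) is the one that would result if $Q_\alpha$ were known. On the line, by contrast, estimating the trimming points leads to the larger, Winsorized variance (Stigler 1973). Parts (i) and (ii) are compatible because almost all coverages $\beta$ correspond to a null set of levels $\alpha$.

## 4. Basic properties of the depth

Let $F$ have a density. Then $FH[x,u]$ and $D(x)$ are continuous, $V(x)$ is non-empty, and $Q_\alpha$ is compact and convex for $\alpha>0$ (Massé 2004, Section 4). For $v\in V(x)$ and $t>0$,

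$$D(x+tv)\le FH[x+tv,v]=D(x)-F\{z:0\le v\cdot(z-x)\le t\}.\tag{2}$$

**Proposition 4.1.** *For every $f\in\mathcal D$, the distribution of $D(X)$ has no atoms. It is absolutely continuous if $F$-almost every point has a neighbourhood on which $f$ is essentially bounded away from zero, and in particular if $f$ is continuous.*

*Proof.* Suppose that $D(x)=\alpha$ and that $x$ is interior to the convex set $\{D\ge\alpha\}$. By (2), a slab adjacent to $x$ has probability zero, so $x$ is not a Lebesgue point with $f(x)>0$. The boundary of a convex set is null, so $F\{D=\alpha\}=0$.

Let $A_k$ be the set of $x\in Q_{1/k}$ such that $f\ge1/k$ almost everywhere within distance $1/k$ of $x$. On $A_k$, the slab in (2) has probability at least $c_kt$ for small $t$. If $x\in A_k$ and $1/k\le\alpha\le D(x)\le\alpha+h$ with $h$ small, then $x$ lies within $2h/c_k$ of $\partial Q_\alpha$. Since $Q_\alpha$ is a convex subset of $Q_{1/k}$, these points have volume at most $C_kh$. Hence the inverse image under $D$ of a null set meets each $A_k$ in a null set. Under the hypothesis, $\bigcup A_k$ has probability one. □

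Let $\mathbb S_0$ be the set of unit vectors with $-u_d=\max_k|u_k|$. Let $\mathcal O_\varepsilon$ consist of the $f\in\mathcal D$ for which some open $J\subset\mathbb R$ of length less than $\varepsilon$ satisfies

$$F\{x:V(x)\cap\mathbb S_0\ne\emptyset,\ D(x)\notin J\}<\varepsilon.\tag{3}$$

**Proposition 4.2.** *The set $\mathcal O_\varepsilon$ is open.*

*Proof.* If $f_j\to f$, the probabilities of half-spaces converge uniformly. Since $\mathbb S_0$ is compact and $J$ is open, a point belonging to the set in (3) for infinitely many $f_j$ belongs to it for $f$. Fatou's lemma and $\|f_j-f\|_1\to0$ give (3) for all large $j$. □

## 5. Proofs

We must show that $\mathcal O_\varepsilon$ is dense. Proposition 5.3 solves a planar steering problem. Proposition 5.4 uses it to put almost all the mass carried by the minimal hyperplanes into a component of small total mass. Proposition 5.5 rearranges this component so that the depth values concentrate.

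### 5.1. Minimizing slopes and oscillations

Write points as $(s,y)\in\mathbb R^{d-1}\times\mathbb R$, and $x=(s_x,y_x)$. We use the maximum norm on $\mathbb R^{d-1}$. The hyperplane $y=b+m\cdot s$ is *relevant* if it meets $K:=[-1,1]^d$ and $|m|\le2$. Put

$$Rg(m,b):=\int g(s,b+m\cdot s)\,ds,\qquad Ig(m,b):=\int_{y\le b+m\cdot s}g .$$

For a function $G(m,b)$, let $G^x(m):=G(m,y_x-m\cdot s_x)$. If $g\in C_c^\infty$, then $\partial_bIg=Rg$ and

$$\nabla(Ig)^x(m)=\int(s-s_x)\,g(s,y_x+m\cdot(s-s_x))\,ds.\tag{4}$$

A pair $(g,\phi)$ is *admissible* if $0\le g\in C_c^\infty$, $Rg>0$ on relevant hyperplanes, and $\phi(m)=\sum_k\phi_k(m_k)$ with each $\phi_k$ Lipschitz. Its *cost* is $G:=Ig+\phi$. The term $\phi$ will eventually be produced by distant mass.

**Lemma 5.1.** *For an admissible pair and almost every $x\in K$, the function $G^x$ has a unique minimizer $m(x)$ on $\{|m|\le2\}$.*

*Proof.* The function $\gamma(x):=\min G^x$ is Lipschitz, and $\partial_y\gamma$ is bounded below by a positive constant. Let $x$ be an interior point where $\gamma$ is differentiable, and let $m$ be a minimizer. On the corresponding hyperplane, $\gamma$ is maximal at $x$. Hence $\nabla_s\gamma+m\,\partial_y\gamma=0$ at $x$, which determines $m$. □

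We denote the minimizing hyperplane by $\Pi_x$ and its intercept by $b(x)$. If costs converge uniformly to $G$, their minimizers converge to $m(x)$ whenever it is unique. Open conditions on $\Pi_X$ therefore survive small uniform perturbations, with arbitrarily small loss of probability. We call this *stability*.

Let $\langle u\rangle\in[-1/2,1/2)$ be congruent to $u$ modulo 1, and let $\Lambda(u):=|\langle u\rangle|$.

**Lemma 5.2.** *Suppose that $|h''|\le C$ and $\kappa\ge C/N>0$. If $m$ minimizes $h(u)+\kappa\Lambda(Nu)/N$ over $|u-m|\le1/N$, then $|h'(m)|\le C/(2N)$ and $Nm\in\mathbb Z$.*

*Proof.* Periodicity gives $h(m\pm1/N)\ge h(m)$, and Taylor's formula gives the bound. If $Nm\notin\mathbb Z$, the second term decreases at rate $\kappa>|h'(m)|$ in some direction. □

We use two standard facts about oscillations. The first follows from the Riemann–Lebesgue lemma.

**(E)** If $Y$ has a density in $\mathbb R^k$ and $\xi$ is any random vector, then $(\xi,\lambda Y\bmod1)$ converges in law to $(\xi,\vartheta)$ as $\lambda\to\infty$, where $\vartheta$ is uniform and independent of $\xi$.

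The second follows by integration by parts.

**(O)** Let $a\in C_c^\infty$, and let $\psi$ be a smooth function of $y-m'\cdot s$ with $\partial_y\psi\ne0$ on the support of $a$. Uniformly over non-vertical hyperplanes,

$$I(ae^{i\lambda\psi})=(i\lambda)^{-1}R(ae^{i\lambda\psi}/\partial_y\psi)+O(\lambda^{-2}).$$

Also, $\int ae^{i\lambda\psi}\to0$, and $R(ae^{i\lambda\psi})(m,b)\to0$ locally uniformly on $\{m\ne m'\}$.

A finite sequence of frequencies is *rapidly increasing* if each term is chosen sufficiently large given its predecessors.

### 5.2. A planar steering problem

Fix $0<\delta<1/10$. For a large odd integer $T$, put

$$M:=T^{12},\qquad\sigma:=T^{-2},\qquad\mathcal Z:=M^{-1}\mathbb Z\cap[-2,2].$$

For $z\in\mathcal Z$, let $B_z:=2T^9$ if $z\in\sigma\mathbb Z$, and $B_z:=2T^{3/5}/\delta$ otherwise. Then

$$B:=\sum_zB_z\le C_\delta MT^{3/5}.\tag{5}$$

**Proposition 5.3.** *The following holds for all odd $T\ge T_0(\delta)$. Let $o\in\sigma\mathbb Z\cap[-1,1]$. Let $(\xi,t)$ be random with $|\xi-o|\le\sigma$ and $|t|\le1/2$, and let $U$ be independent of it and uniform on $[0,1]$. There exist*

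- *1-periodic functions $A_z$, $z\in\mathcal Z$, with Lipschitz constants at most $B_z$,*
- *a compact set $W\subset[-1,1]$ of length at least $2-5\delta$, and*
- *an open set $E\subset\mathbb R\times(\mathbb R/\mathbb Z)$ of area at most $C_\delta M^{-1}T^{-2/3}$,*

*such that, with probability at least $1-\delta$, the function*

$$p\mapsto|p|+tp+\sum_zA_z(U+p(z-\xi))\tag{6}$$

*has a unique minimizer $p$, and $(s,U+p(s-\xi))\in E$ for all $s\in W$.*

What matters is that $B$ times the area of $E$ tends to zero. The lines (7) below form a Venetian blind, in the spirit of Falconer (1986) and Sawyer (1987). Step 4 uses the analogy between projections and critical branching processes exploited by Peres and Solomyak (2002) and Chang *et al.* (2025).

*Proof. Step 1: the lines.* Traverse from left to right the points of $\mathcal Z\cap[-1,1]$ at distance at least $\delta$ from $o$. Between neighbours at distance $1/M$, go back and forth in a *block* of $T$ moves. Cross the gap around $o$, if there is one to cross, in a single move. This gives a sequence $z_1,\dots,z_\ell$ with $\ell\le3MT$, in which each point is left at most $T$ times.

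Translate so that $o=0$, and put $v_i:=1/z_i$ and $v_0:=0$. For $1\le i<\ell$, let $\omega_i:=3\sigma|v_i-v_{i+1}|$. Then $\sum\omega_i\le6\sigma(T+1)/\delta\to0$. We may assume that $\omega_i\le1/8$ and $\sigma|v_i|\le1/4$.

Take rapidly increasing factorials $\lambda_1,\dots,\lambda_\ell$. In particular, the product of $\lambda_i$ with any of finitely many previously fixed rationals is an integer. Define the 1-periodic functions

$$p_i(b):=\sum_{l\le i}\lambda_l^{-1}\langle\lambda_l(v_{l-1}-v_l)b\rangle.\tag{7}$$

Each $p_i$ is piecewise affine with slope $-v_i$, and $p_i(b)+v_ib\in\lambda_i^{-1}\mathbb Z$.

For the line $s\mapsto b+ps$, write $h_v:=p+vb$. The lines occurring in (6) have $b=U-p\xi$. Setting $A_z(u):=P_{1/z}(u/z)$ and $A_0:=0$, the sum in (6) becomes $\sum_vP_v(h_v)$. Only the *main* functions $P_{v_i}$ and two *auxiliary* functions $P_{\pm1/\sigma}$ will be non-zero.

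*Step 2: the functions.* At stage 1, let $P_{v_1}(h):=20\Lambda(\lambda_1h)/\lambda_1$, and let all the others vanish. To pass from stage $i$ to stage $i+1$, write

$$v=v_i,\quad v'=v_{i+1},\quad\lambda=\lambda_{i+1},\quad\mu=\lambda(v-v'),\quad\mu_\pm=\mu/(\pm\sigma^{-1}-v),$$

and make three changes.

1. At each $h^*\in\lambda_i^{-1}\mathbb Z$ interior to an interval on which $P_v$ received its last wave, add $10\big((2\lambda)^{-1}-|h-h^*|\big)_+$ to $P_v$.
2. Add the wave $20\Lambda(\lambda h)/\lambda$ to $P_{v'}$ on each maximal interval of linearity where $|P_{v'}'|\le T^{3/5}$.
3. Add $-5(1\pm\sigma v)\Lambda(\mu_\pm h)/\mu_\pm$ to $P_{\pm1/\sigma}$ on each maximal interval of linearity where $|P_{\pm1/\sigma}'|\le T^7$.

All breakpoints are rational, so the divisibility of $\lambda$ preserves continuity and the periodicity of $A_z$. The first change replaces slopes $c\pm20$ by $c\pm10$. Thus main slopes never exceed $T^{3/5}+20$ in absolute value, and auxiliary slopes never exceed $T^7+10$. The required Lipschitz bounds follow.

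*Step 3: the minimizer.* We construct decreasing events $\Omega_i$ on which the stage-$i$ problem has a unique minimizing line $(p,b)$ with the following properties.

(a) $p=p_i(b)+k/\lambda_1$ for some $k\in\{-1,0,1\}$.

(b) Near the corresponding value of $h_v$, each $P_v$ is affine with some slope $c_v$, except that $P_{v_i}$ has the additional term $20|h-h^*|$, where $h^*=p+v_ib$. Moreover, for certain signs $\eta_l$,

$$c_v=10\sum_{l<i:\,v_l=v}\eta_l\quad(v\text{ main}),\qquad c_{\pm1/\sigma}=-5\sum_{l<i}(1\pm\sigma v_l)\eta_l.\tag{8}$$

By (8), the linear form $\sum_vc_vh_v$ vanishes identically. This cancellation is the purpose of the auxiliary functions.

At stage 1, the wave has slope at least 15 in absolute value as a function of $p$. A minimizer is therefore one of its two zeros on either side of $p=0$. It is almost surely unique and satisfies $|\lambda_1p|\le4/3$, which gives (a) and (b).

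Now work on $\Omega_i$, with the notation of Step 2, and put $\vartheta=\vartheta_i:=\langle\mu b\rangle$. Require that

$$\operatorname{dist}(\vartheta,\tfrac12\mathbb Z)>\omega_i,\qquad|c_{v'}|\le T^{3/5},\qquad|c_{\pm1/\sigma}|\le T^7.\tag{9}$$

The three changes are uniformly $O(1/\lambda)$. Outside an event whose probability tends to zero, we may therefore confine the minimization to a neighbourhood of the old minimizer on which (b) applies.

Parametrize the lines through $(\xi,U)$ by $\nu:=\lambda(h_v-h^*)$, with intercepts $b(\nu)$. Along this family, $dh_w/dp=1-w\xi$ and $db/dp=-\xi$. Consequently, modulo 1,

$$\mu b(\nu)\equiv\vartheta+\epsilon_0\nu,\qquad\lambda h_{v'}\equiv(1-\epsilon_0)\nu-\vartheta,\qquad\mu_\pm h_{\pm1/\sigma}\equiv\vartheta+\epsilon_\pm\nu.$$

Here $\epsilon_0=-(v-v')\xi/(1-v\xi)$ and $\epsilon_\pm=\epsilon_0+\mu_\pm/\lambda$ are at most $\omega_i$ in absolute value. Suppose that $\vartheta>0$, the other case being symmetric. By (9), $\nu^*:=\vartheta/(1-\epsilon_0)$ lies in $(0,1/2)$.

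Up to a constant, $\lambda$ times the new objective is

$$\Psi(\nu)=\big[20|\nu|+10(\tfrac12-|\nu|)_++a(\nu)\big]+20\Lambda\big((1-\epsilon_0)(\nu-\nu^*)\big)+e(\nu).$$

The function $e$ comes from $|p|+tp$ and is 2-Lipschitz. The function $a$ comes from the third change, and

$$a'(\nu)=-10\sum_\pm\frac{(1\pm\sigma v)(1\mp\xi/\sigma)}{2(1-v\xi)}\operatorname{sgn}\langle\vartheta+\epsilon_\pm\nu\rangle.$$

The two weights are non-negative and sum to one. Hence $|a'|\le10$ everywhere, and $a'=-10$ on $[-1/2,1/2]$. The bracket in $\Psi$ is thus constant on $[0,1/2]$ and grows at rate at least 10 away from that interval. With $\rho=|\nu-\nu^*|$,

$$\Psi(\nu)-\Psi(\nu^*)\ge10(\rho-\tfrac12)_++20\Lambda((1-\epsilon_0)\rho)-2\rho.$$

If $\rho\ge2/3$, the first term is at least $5\rho/2$. If $\rho\le2/3$, the second is at least $5\rho$, since $\Lambda(u)\ge u/3$ on $[0,3/4]$. Therefore $\nu^*$ is the unique minimizer, and (b) holds at stage $i+1$ with $\eta_i=\operatorname{sgn}\vartheta_i$.

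On $\Omega_i$ we have $b(1-v\xi)=U-\xi h^*$, with $h^*$ in a countable set, so $b$ has an absolutely continuous law there. In particular, $b$ is almost surely not a jump of $p_i$. With probability tending to one, $b$ and $b(\nu^*)$ then lie in the same affine piece of $p_i$. Since $\nu^*=\langle\mu b(\nu^*)\rangle$, property (a) follows at stage $i+1$. Let $\Omega_{i+1}$ be the part of $\Omega_i$ where (9) holds, less the exceptional events just described.

By (E), applied successively, $\mathrm P(\Omega_\ell)$ can be made arbitrarily close to the probability that independent uniform variables $\vartheta_i$ satisfy all the conditions (9). By (8) and Hoeffding's inequality, the probability that one of these conditions fails is at most

$$4\sum_i\omega_i+2\ell e^{-T^{1/5}/200}+4\ell e^{-T/600},$$

which tends to zero as $T\to\infty$.

*Step 4: the area.* Choose a compact set $\Sigma\subset(0,1)$ of length greater than $1-\delta$ on which neither $r:=(1-\theta)/\theta$ nor $1/r$ is an integer. Consider a block alternating between $v$ and $v'$. Put $\Delta:=|v-v'|$ and $w:=v+\theta(v'-v)$.

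For $(\theta,y)\in\Sigma\times\mathbb R$, let $n_i(\theta,y)$ count the solutions $b\in[0,1]$ of $p_i(b)+wb=y$. Put $Z_i:=n_i/\theta$ if $v_i=v$, and $Z_i:=n_i/(1-\theta)$ if $v_i=v'$. Then $\iint Z_i\le\Delta$, and $Z_i\ge1$ wherever it is positive.

Suppose that $v_i=v$; the other case exchanges $\theta$ and $1-\theta$. On an affine piece of $p_i$, we have $p_i(b)+wb=h+\theta\beta$, where $h$ is constant and $\beta=(v'-v)b$. Passing to $p_{i+1}$ subtracts $\langle\lambda\beta\rangle/\lambda$, apart from finitely many $b$. For almost every $(\theta,y)$ and all large $\lambda$, a piece whose image misses $y$ produces no new solution. A piece whose image contains $y$ produces

$$\#\{j\in\mathbb Z:|j-\lambda(y-h)/\theta|<r/2\}$$

solutions. This count is periodic in the phase $\lambda(y-h)/\theta$, with mean $r$ and variance $\{r\}(1-\{r\})$, where $\{r\}$ is the fractional part.

Distinct pieces covering $y$ have distinct constants $h$. For $h\ne h'$, the map $(\theta,y)\mapsto((y-h)/\theta,(y-h')/\theta)$ is a diffeomorphism onto its image. By (E), the counts are therefore asymptotically pairwise independent. Let $\tilde Z$ be their sum divided by $1-\theta$. Then $\tilde Z\le CZ_i$, the weak limit of $\tilde Z$ is $Z_i$, and the weak limit of $(\tilde Z-Z_i)^2$ is at least $cZ_i$. Here $c,C>0$ depend only on $\delta$. Also $\iint|Z_{i+1}^{1/2}-\tilde Z^{1/2}|\to0$ by bounded convergence.

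Apply the identity

$$\sqrt u=1+\frac{u-1}2-\frac{(u-1)^2}{2(1+\sqrt u)^2}$$

to $u=\tilde Z/Z_i$. For large $\lambda$, it gives

$$\iint Z_{i+1}^{1/2}\le\iint Z_i^{1/2}-c_\delta\iint_{Z_i>0}Z_i^{-1/2}.$$

Summing over the $T$ moves of the block, we find an $i$ for which the last integral is at most $C_\delta\Delta/T$. By Hölder's inequality,

$$|\{Z_i>0\}|\le\Big(\iint_{Z_i>0}Z_i^{-1/2}\Big)^{2/3}\Big(\iint Z_i\Big)^{1/3}\le C_\delta\Delta T^{-2/3}.$$

The closure of $\{Z_i>0\}$ is compact and has the same area. The later frequencies make $p_\ell$ as uniformly close to $p_i$ as we wish. Hence, after doubling the constant, the same bound holds for the closure of

$$\{(\theta,p_\ell(b)+wb):\theta\in\Sigma,\ 0\le b\le1\}.$$

At $s=1/w$, the height of the line $(p,b)$ is $s(p+wb)$. We have $|s|\le2$, $|ds/d\theta|\le4\Delta$ and $\Delta\le\delta^{-2}M^{-1}$. There are at most $2M$ blocks and three values of $k$ in (a). Let $W$ be the set of all $s$ corresponding to $\theta\in\Sigma$ in some block. Above $W$, the lines in (a) at stage $\ell$ lie, modulo 1, in a compact set of area at most $C_\delta M^{-1}T^{-2/3}$. Take for $E$ a slightly larger open set. Finally, $W$ omits length at most $4\delta+o(1)$ from the original interval. □

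### 5.3. Steering the minimal hyperplanes

In the next two propositions, $f\in\mathcal D$ is smooth and supported in $K$, and $X$ has density $f$. The letter $C$ denotes constants depending only on $f$ and $d$.

**Proposition 5.4.** *For small $\delta>0$ there is an admissible pair $(g,\phi)$, with each $\phi_k$ smooth and $\delta$-Lipschitz, having the following properties. First, $g=g_0+g_*$, where both terms are non-negative, smooth and supported in $\{|s|\le3\}$, and*

$$g_*\le f\le g,\qquad\int g_0\le C\delta.$$

*Secondly, with probability at least $1-C\delta$, either $|m(X)|>5/4$ or $Rg_*(\Pi_X)<C\delta$.*

*Proof. Step 1: finitely many slopes.* Let $r(s,y):=\delta\varpi(s)\chi(y)$. Here $\varpi$ is a smooth symmetric probability density supported in $\{|s|\le3\}$, to be chosen later. The smooth cutoff $\chi$ equals 1 on $[-9d,9d]$ and vanishes outside $[-10d,10d]$. On relevant hyperplanes, $Ir=\delta b+\text{const}$, whatever $\varpi$ is.

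Let $C_0\ge1$ bound the second derivatives of $(If)^x$ for $x\in K$. Choose an integer $N_0\ge C_0/\delta$, and put

$$N:=\lceil MT^{5/8}\rceil,\qquad\kappa:=C_0/N,\qquad\phi(m):=\frac{\kappa}{N}\Lambda(Nm_1)+\sum_{k\ge2}\frac{\delta}{N_0}\Lambda(N_0m_k).$$

By (5) and $3/5<5/8<2/3$,

$$\kappa B\to0,\qquad\kappa/\sigma\to0,\qquad NM^{-1}T^{-2/3}\to0\qquad(T\to\infty).\tag{10}$$

Fix $T$ large, and consider the cost $G=I(f+r)+\phi$. If $|m(x)|\le3/2$, Lemma 5.2 applies in each coordinate. Thus $m(x)$ belongs to a rational grid $\mathcal M$ with at most $4N(4N_0)^{d-2}$ points, and at that slope

$$\nabla(I(f+r))^x=(\kappa t_1,\delta t_2,\dots,\delta t_{d-1}),\qquad|t_k|\le1/2.$$

Since $R(f+r)\ge\delta$, formula (4) shows that $s_{x,1}$ is within $\kappa/(2\delta)\le\sigma/4$ of the first coordinate of the barycentre of $f+r$ on $\Pi_x$. Hence there is a Borel function $o(m,b)$, with values in $\sigma\mathbb Z\cap[-1,1]$, such that $|s_{x,1}-o(m(x),b(x))|\le\sigma$.

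Choose compact sets $K_{m,o}\subset\{b:|b|\le2d,\ o(m,b)=o\}$ so that the events

$$\Omega_{m,o}:=\{m(X)=m,\ b(X)\in K_{m,o}\}$$

cover $\{|m(X)|\le3/2\}$ up to probability $\delta$. Discard those of probability zero. Take smooth cutoffs $\chi_{m,o}$, equal to 1 near $K_{m,o}$ and supported in $[-3d,3d]$, whose supports are disjoint for fixed $m$.

*Step 2: the limiting problem.* Apply Proposition 5.3 to the conditional law of $(s_{X,1},t_1)$ given $\Omega_{m,o}$. This gives $A_z^{m,o}$, $W_{m,o}$ and $E_{m,o}$. For $p\in\mathbb R^{d-1}$ and probability measures $\varpi_z$, put

$$\Phi(p):=\kappa(|p_1|+t_1p_1)+\delta\sum_{k\ge2}(|p_k|+t_kp_k)+\kappa\sum_z\int A_z^{m,o}(U+p\cdot(s-s_X))\,\varpi_z(ds).$$

First let $\varpi_z$ be the unit mass at $(z,0,\dots,0)$. The last sum is then $\kappa B$-Lipschitz in each $p_k$ with $k\ge2$. As $\kappa B<\delta/2$, these coordinates vanish at any minimizer. With conditional probability at least $1-\delta$, every minimizer therefore satisfies

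$$(s_1,U+p\cdot(s-s_X))\in E_{m,o}\quad\text{for all }s\in W_{m,o}\times[-1,1]^{d-2}.\tag{11}$$

Condition (11) is open, and $\Phi$ is a coercive function plus a bounded one. So (11) persists, with conditional probability at least $1-2\delta$, under two sufficiently close approximations. We replace each $A_z^{m,o}$ by a Fejér mean, which preserves its Lipschitz bound. We replace the $\varpi_z$ by translates of one narrow smooth symmetric density, with disjoint supports. Subtracting constants, we may assume that each $A_z^{m,o}$ has mean zero. Now set $\varpi:=\sum_zB_z\varpi_z/B$.

*Step 3: one perturbation for all slopes.* For $s$ in the support of $\varpi_z$, define

$$\Theta_m(s,b,u):=1+\frac{\kappa B}{\delta B_z}\sum_o\chi_{m,o}(b)\,(A_z^{m,o})'(u)\in[\tfrac12,\tfrac32].$$

Choose positive numbers $q_m$, $m\in\mathcal M$, that are linearly independent over $\mathbb Q$, and put

$$r_\lambda(s,y):=r(s,y)\prod_{m\in\mathcal M}\Theta_m\big(s,\ y-m\cdot s,\ \lambda q_m(y-m\cdot s)\big).$$

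The pair $(f+r_\lambda,\phi)$ is admissible. The difference $r_\lambda-r$ is a finite sum of terms as in (O), with phases $2\pi\sum_mk_mq_m(y-m\cdot s)$ for non-zero integer vectors $(k_m)$. By rational independence, each phase has non-zero $y$-derivative. For the same reason, it is constant on hyperplanes of slope $m\in\mathcal M$ only if $k_{m'}=0$ for every $m'\ne m$. The terms with this property sum to $r(\Theta_m-1)$.

By (O), $\int r_\lambda\to\int r$ and $I(r_\lambda-r)=O(1/\lambda)$ uniformly. Let $G_\lambda$ be the new cost. On $\Omega_{m,o}$, (O) also gives

$$\lambda q_m\Big[G_\lambda^X\Big(m+\frac p{\lambda q_m}\Big)-G^X(m)\Big]=\Phi(p)+o(1),\qquad U=\lambda q_mb(X)\bmod1,$$

locally uniformly in $p$. Uniqueness and $|t_k|\le1/2$ imply that $G^X(m')-G^X(m)\ge c(X)|m'-m|$ with $c(X)>0$. The minimizers of $G_\lambda^X$ thus correspond to bounded $p$. By (E), $U$ is asymptotically uniform and independent of $(X,t_1,\dots,t_{d-1})$. For large $\lambda$, these minimizers therefore satisfy (11) with conditional probability at least $1-3\delta$.

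*Step 4: the decomposition.* Let $\mathcal E$ be the union over $(m,o)$ of the open sets

$$\{(s,y):|s|<2,\ \chi_{m,o}(y-m\cdot s)>0,\ (s_1,\lambda q_m(y-m\cdot s))\in E_{m,o}\}.$$

For large $\lambda$, its volume is at most $CC_\delta|\mathcal M|M^{-1}T^{-2/3}$, which is less than $\delta$ by (10).

By Step 3 and stability, with probability at least $1-C\delta$, the new minimizing hyperplane either has slope of norm greater than $5/4$, or lies in $\mathcal E$ above some $W_{m,o}\times[-1,1]^{d-2}$. In the second case, $R(f1_{\mathcal E^c})\le C\delta$ on that hyperplane. Smooth cutoffs $\zeta$ can be chosen to increase to $1_{\mathcal E}$. For one of them, $R((1-\zeta)f)<C\delta$ in the second case, outside a further event of probability $\delta$.

Put $g_*:=(1-\zeta)f$ and $g_0:=\zeta f+r_\lambda$. Finally, mollify $\phi$ and use stability. □

### 5.4. Concentrating the depth values

The next argument adapts the classical proof that Riesz products are singular (see Peyrière 1975). The phase at each step is the current cost.

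**Proposition 5.5.** *For small $\varepsilon>0$ there are an admissible pair $(g,\phi)$ and an open set $J\subset\mathbb R$ such that $\|g-f\|_1<\varepsilon$, each $\phi_k$ is $2\varepsilon$-Lipschitz, and $|J|<\varepsilon$. With probability at least $1-C\varepsilon$, either $|m(X)|>1$ or $\min G^X\in J$.*

*Proof.* Put $\tau:=300/\varepsilon$. Since $f$ is continuous, there is $c_0>0$ such that, with probability at least $1-\varepsilon$, we have $Rf\ge2c_0$ on all relevant hyperplanes through $X$. Choose $\delta$ so that $e^{2\tau}\delta$ is a sufficiently small multiple of $\min(\varepsilon,c_0)$, and apply Proposition 5.4.

Add $\sum_k\varepsilon\Lambda(Nm_k)/N$ to $\phi$, for a new large integer $N$, and normalize so that $\phi(0)=0$. Let $\mathcal M:=\{m\in N^{-1}\mathbb Z^{d-1}:|m|\le5/4\}$. Let $A$ be the set of $x\in K$ with a unique minimizer $m(x)\in\mathcal M$ and with

$$Rg_*(\Pi_x)<C\delta,\qquad Rg_0(\Pi_x)\ge c_0,\qquad|\nabla(Ig_0)^x(m(x))|\le C\delta.\tag{12}$$

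Outside an event of probability $C\varepsilon$, either $|m(X)|>5/4$ or $X\in A$. Indeed, the first two bounds follow from stability and $g_0+g_*\ge f$. Lemma 5.2 puts the minimizer on the grid and makes the gradient of the smooth part of the cost $O(1/N)$. The contributions of $g_*$ and of the old $\phi$ to this gradient are at most $C\delta$, by (4), which gives the third bound.

For $m\in\mathcal M$, choose a smooth cutoff $w_m(b)$ that equals 1 on relevant hyperplanes and has compact support in $\{b:R(g_0+g_*)(m,b)>0\}$. Take $\eta\le1/20$ small, with $\eta|\mathcal M|\le1/2$ and $\ell:=\tau/\eta^2$ an integer. For rapidly increasing $\lambda_1,\dots,\lambda_\ell$, define $G_i:=I(g_i+g_*)+\phi$ and

$$g_i:=g_{i-1}\Big[1+\eta\sum_{m\in\mathcal M}w_m(y-m\cdot s)\cos\big(\lambda_iG_{i-1}(m,y-m\cdot s)\big)\Big].$$

Each factor is at least $1/2$. The pairs therefore remain admissible, and $\partial_bG_i(m,\cdot)>0$ on the support of $w_m$. By (O), $\int g_\ell=\int g_0+o(1)$, so $\|g_\ell+g_*-f\|_1<\varepsilon$.

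For $x\in A$, keep $\Pi_x$ fixed and put

$$\gamma_i:=G_i(\Pi_x),\qquad\vartheta_i:=\lambda_i\gamma_{i-1}\bmod2\pi,\qquad\rho_i:=\prod_{l\le i}(1+\eta\cos\vartheta_l).$$

The cosine indexed by $m(x)$ is constant on $\Pi_x$, while all the others oscillate along it. Hence (O) gives, at this hyperplane,

$$Rg_i=\rho_iRg_0+o(1),\qquad\nabla(Ig_i)^x=\rho_i\nabla(Ig_0)^x+o(1),\tag{13}$$

$$\lambda_i(\gamma_\ell-\gamma_{i-1})=\eta a_i\sin\vartheta_i+o(1),\qquad a_i:=\frac{Rg_{i-1}}{Rg_{i-1}+Rg_*}.\tag{14}$$

In (14), the steps after the $i$th are negligible because the frequencies increase rapidly.

Given $X\in A$, each $\gamma_{i-1}$ has a density. This is because each $y_X-m\cdot s_X$ has one and $\partial_bG_{i-1}>0$. By (E), the $\vartheta_i$ are asymptotically independent and uniform. The inequalities of Kolmogorov and Chebyshev show that, outside an event of probability $213/\tau+o(1)<\varepsilon$,

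$$\max_i\Big|\eta\sum_{l\le i}\cos\vartheta_l\Big|<\frac\tau{20},\qquad\eta^2\sum_{l\le\ell}\sin^2\vartheta_l>\frac{2\tau}5.\tag{15}$$

Under (15), $e^{-2\tau}\le\rho_i\le e^\tau$ for all $i$. By (12) and (13), $1/2\le a_i\le1$.

We next check that $\Pi_x$ remains the minimizing hyperplane. Suppose that it is the unique one for $G_{i-1}$. By (4), (12) and (13), there is a neighbourhood of $m(x)$, independent of $\lambda_i$, on which the smooth part of $G_i^x$ has gradient at most

$$Ce^\tau\delta+4\eta|\mathcal M|\,(e^\tau\sup Rg_0+1).$$

This is less than $\varepsilon$ if $\eta$ is small enough. The term $\sum_k\varepsilon\Lambda(Nm_k)/N$ then makes $m(x)$ the unique minimizer in a small such neighbourhood. Since $G_i\to G_{i-1}$ uniformly as $\lambda_i\to\infty$, stability excludes minimizers elsewhere. Thus, with arbitrarily small further loss of probability, $\min G_\ell^X=\gamma_\ell$ whenever $X\in A$ and (15) holds. Stability also keeps the minimizer outside $\{|m|\le1\}$ when $|m(X)|>5/4$.

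Finally, let $S(u):=\eta\sum_{i\le\ell}\cos\lambda_iu$. By (14), (15) and Taylor's formula,

$$S(\gamma_\ell)\le\eta\sum_i\cos\vartheta_i-\eta^2\sum_ia_i\sin^2\vartheta_i+\frac{\tau\eta}2+o(1)<-\frac\tau{10}.$$

For small $\varepsilon$ we have $\gamma_\ell\in(-1,3)$. Take $J:=\{u\in(-1,3):S(u)<-\tau/10\}$. Since $\int_{-1}^3S^2=2\tau+o(1)$, we get $|J|\le200/\tau+o(1)<\varepsilon$. The required pair is $(g_\ell+g_*,\phi)$. □

### 5.5. Proofs for Sections 2 and 3

*Proof of Theorem 2.1.* Fix $\varepsilon_0>0$. Smooth compactly supported densities are dense in $\mathcal D$, and dilations preserve $\mathcal O_{\varepsilon_0}$. To prove that $\mathcal O_{\varepsilon_0}$ is dense, it therefore suffices to approximate a smooth $f$ supported in $K$.

Take $g$, $\phi$ and $J$ from Proposition 5.5. Let $e_k$ be the coordinate vectors of $\mathbb R^{d-1}$, and let $\mathbf 1$ be the indicator of its unit cube. For large $a$, put

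$$\psi_k(s,y):=a^{-1}1_{\{|y|\le3a\}}\big[(2\varepsilon+\phi_k'(y/a))\mathbf 1(s-ae_k)+2\varepsilon\,\mathbf 1(s+ae_k)\big].$$

This function is non-negative, and its integral is independent of $a$ and at most $36\varepsilon$. Integrating in $y$ shows that

$$I\psi_k(m,b)\to\phi_k(m_k)-\phi_k(-3)+12\varepsilon\qquad(a\to\infty),$$

uniformly on relevant hyperplanes. Hence $\tilde g:=g+\sum_k\psi_k$ satisfies $I\tilde g\to G+c$ uniformly there, for a constant $c$.

Let $\tilde f:=\tilde g/\int\tilde g$ and $\tilde J:=(J+c)/\int\tilde g$. Then $\|\tilde f-f\|_1\le C\varepsilon$ and $|\tilde J|\le C\varepsilon$. Suppose that $x\in K$ has a minimal direction for $\tilde f$ in $\mathbb S_0$. The corresponding slope has norm at most 1 and minimizes $(I\tilde g)^x$, and the depth of $x$ equals $\min(I\tilde g)^x/\int\tilde g$. By Proposition 5.5 and stability, for large $a$ the set in (3), formed with $\tilde f$ and $\tilde J$, has probability at most $C\varepsilon$ under $f$. The same then holds under $\tilde f$. Thus $\tilde f\in\mathcal O_{\varepsilon_0}$ for small $\varepsilon$.

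By Proposition 4.2 and Baire's theorem, $\bigcap_k\mathcal O_{2^{-k}}$ is a dense $G_\delta$. For $f$ in this set, let $J_k$ be the corresponding open sets. Their upper limit is null. By the Borel–Cantelli lemma, it contains $D(x)$ for $F$-almost every $x$ with a minimal direction in $\mathbb S_0$. The images of $\mathbb S_0$ under signed permutations of the coordinates cover the sphere, so intersecting finitely many dense $G_\delta$ sets proves singularity. Proposition 4.1 excludes atoms. □

*Proof of Corollary 2.2.* The densities that vanish on a subset of $[-k,k]^d$ of volume less than $1/k$, and nowhere else in that cube, form an open dense set. Hence a typical $f$ is positive almost everywhere. By Theorem 2.1, $D$ then maps a set of full Lebesgue measure into a null set.

A quasi-concave function on $\mathbb R^d$ is differentiable almost everywhere (Crouzeix 1981). If a function of one variable is differentiable on a set with null image, its derivative vanishes almost everywhere on that set (Serrin and Varberg 1969). Applying this along coordinate lines gives $\nabla D=0$ almost everywhere. Now (1) follows from (2). □

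*Proof of Theorem 3.1.* The distribution function $F_D$ of $D(X)$ is continuous and singular. Its derivative is therefore 0 almost everywhere for Lebesgue measure, and $+\infty$ almost everywhere for the law of $D(X)$ (Saks 1937, Chapter IV).

(i) Suppose that $F_D'(\alpha)=0$. For fixed $c>0$, the band $\{|D-\alpha|\le cn^{-1/2}\}$ has probability $o(n^{-1/2})$, and so contains $o_P(n^{1/2})$ observations. Half-spaces form a Donsker class, so $\|D_n-D\|_\infty=O_P(n^{-1/2})$. For large $c$, the band thus contains $Q_{n,\alpha}\Delta Q_\alpha$ with probability arbitrarily close to one. This proves the first assertion.

The band eventually lies in the bounded set $Q_{\alpha/2}$. Hence $L_\alpha(\hat F_n)$ differs by $o_P(n^{-1/2})$ from the average of the observations in $Q_\alpha$. The ordinary central limit theorem gives the second assertion.

(ii) Since $F_D(D(X))$ is uniform, almost every $\beta$ corresponds to a unique level $\alpha>0$, and $F_D'(\alpha)=\infty$ at that level. If $\alpha\le D(x)\le\alpha+n^{-1/2}$, counting the observations in a minimal half-space at $x$ gives

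$$\mathrm P(D_n(x)<\alpha)\ge\mathrm P\big(\mathrm{Bin}(n,\alpha+n^{-1/2})<n\alpha\big).$$

The right-hand side has a positive limit. So, for some $c>0$ and all large $n$,

$$n^{1/2}\,\mathrm EF(Q_\alpha\setminus Q_{n,\alpha})\ge c\,n^{1/2}[F_D(\alpha+n^{-1/2})-F_D(\alpha)]\to\infty.\qquad\square$$
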